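\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{Exact Transition Probabilities of Error-and-erasure Decoding from Biweight Enumerators of BCH Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-and-erasure decoding of a binary code can be performed with two bounded distance decoding trials of radius $t$. When both trials miss the transmitted codeword, the known formula for the residual errors is an approximation that treats the trials as independent. We replace it by an exact formula in terms of the biweight enumerator, valid for all numbers of errors and erasures. For primitive narrow-sense BCH codes of length $n=2^m-1\ge15$, we find this enumerator in closed form when $t\le2$, and when $t=3$ and $m$ is odd. For these BCH codes with any fixed $t$, we also prove that the approximation has total variation error $O((u+e)/n)$ for $u$ errors and $e\ge1$ erasures.
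\end{abstract}

\section{Introduction}
High-rate Bose--Chaudhuri--Hocquenghem (BCH) codes are usually decoded by bounded distance decoding (BDD), whose output statistics follow from the weight enumerator~\cite{mceliece}. A cheap way to exploit reliability information is to erase the doubtful bits, fill them with two complementary patterns, run BDD twice, and keep the better result. Miao, Mandelbaum, J\"akel, and Schmalen~\cite[Theorem~2]{source} studied the decoding transition probability (DTP) of this error-and-erasure decoder (EaED), i.e., the probability $P(r|u,e)$ of $r$ residual errors given $u$ errors and $e$ erasures. Their formula is exact when one of the filled words is within the decoding radius $t$ of the transmitted codeword. Otherwise, and hence whenever $u>t$ and $e\geq1$, it is an approximation with no error bound: the trials are taken to be independent, and the choice between two candidates to be a coin toss. The later work~\cite{gpc} relies on the same analysis. The list error rates of Chase-like decoders computed in~\cite{janz} do not involve the joint law of the miscorrections.

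In this paper, we remove the approximation. Theorem~\ref{th:exact} gives the exact DTP of every binary linear code of minimum distance at least $2t+1$ in terms of its biweight enumerator~\cite{mms}. Theorem~\ref{th:closed} determines that enumerator in closed form for primitive narrow-sense BCH codes of length $2^m-1\geq15$ with $t\le2$, or with $t=3$ and odd $m$. For $t=3$ and even $m$, it reduces the enumerator to a computation of nearly quadratic cost. For $t\ge4$ we have no closed form, but Theorem~\ref{th:limit} bounds the error of the approximation for every fixed $t$.

Theorem~\ref{th:closed} extends the classical quadratic-form method~\cite[Ch.~15]{ms} from single codewords to pairs. The closest enumerative results concern coset weight distributions, whose third moments are equivalent to the biweight enumerator. For $t=2$ these distributions are known~\cite{charpin} and would give another route to that case. For $t=3$ and odd $m$, they are expressed in~\cite{gv,zhc} by point counts or exponential sums that vary with the coset. Our formula contains no unevaluated exponential sum; its last step uses Moisio's fifth moment of Kloosterman sums~\cite{moisio}.

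\textbf{Notations}: Vectors are boldface, and $\ind\{\cdot\}$ is an indicator. We put $q=2^m$, $\F_q^*=\F_q\setminus\{0\}$, and $\psi(x)=(-1)^{\Tr x}$, where $\Tr$ is the trace from $\F_q$ to $\F_2$. For complex $\theta$, let $s_m(\theta)=\theta^m+\bar\theta^m$. Constants in $O(\cdot)$ depend only on $t$.

\section{Preliminaries}
Let $\mathcal C$ be a binary linear code of length $n$ and minimum distance at least $2t+1$, with $A_r$ codewords of weight $r$. By symmetry, we may suppose that $\bm0$ is sent. BDD returns the codeword within distance $t$ of its input if there is one, and fails otherwise. On a uniformly random input of weight $w$, it returns a codeword of weight $r$ with probability~\cite{mceliece,source}
\[
p(r|w)=A_r\binom nw^{-1}\sum_{\substack{a,b\geq0,\ a+b\le t\\ w+a-b=r}}\binom ra\binom{n-r}b .
\]
Let $p(w)=\sum_rp(r|w)$.

Let $B(i,j,k)$ be the number of ordered pairs of codewords whose coordinate pairs equal $10$, $01$, and $11$ in exactly $i$, $j$, and $k$ positions, respectively. The \emph{biweight enumerator} is $\mathcal B(X,Y,Z)=\sum B(i,j,k)X^iY^jZ^k$.

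By the \emph{BCH code} we mean the primitive narrow-sense binary code of length $n=q-1$ and designed distance $2t+1\le n$. Its positions are the elements $x\in\F_q^*$, with parity-check columns $\bm h(x)=(x,x^3,\dots,x^{2t-1})$. Let $\mathcal F$ be the $\F_q$-span of the monomials $x,x^3,\dots,x^{2t-1}$, and let $W(f)=\sum_{x\in\F_q}\psi(f(x))$ for $f\in\mathcal F$.

\section{Error-and-erasure Decoding}
\subsection{Decoding Algorithm}
The received word $\bm y$ has $u$ errors and $e$ erasures at uniformly random positions. The EaED of~\cite{source} fills the erasures with a uniformly random pattern to get $\bm y^{(1)}$, and with the complementary pattern to get $\bm y^{(2)}$. Denote the weights of the two patterns by $e_1$ and $e_2=e-e_1$. BDD is applied to both words.

\textbf{Case 1:} If neither trial returns a codeword, EaED fails. As in~\cite{source}, this counts as $u+e/2$ residual errors.

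\textbf{Case 2:} If exactly one trial returns a codeword, it is the output.

\textbf{Case 3:} If both do, the candidate closer to $\bm y$ on the unerased positions is the output. A fair coin breaks ties.

\subsection{Decoding Transition Probability}
Given $(u,e,e_1)$, let $P^{\mathrm{fail}}(u,e,e_1)$ be the probability of failure. Let $P^{\mathrm{cw}}(r|u,e,e_1)$ be the probability that the output is a codeword of weight $r$, which is a success for $r=0$ and a miscorrection otherwise. Then
\[
P(r|u,e)=2^{-e}\sum_{e_1=0}^e\binom e{e_1}\Big(P^{\mathrm{cw}}(r|u,e,e_1)+\ind\{r=u+\tfrac e2\}P^{\mathrm{fail}}(u,e,e_1)\Big).
\]

Put $(\nu_{00},\nu_{10},\nu_{01},\nu_{11})=(n-u-e,e_1,e_2,u)$ and $\Theta=n!/\prod_s\nu_s!$. Let $\mathcal M$ be the set of tables $M=(M_{g,s})_{g,s\in\F_2^2}$ of nonnegative integers with
\[
\sum_gM_{g,s}=\nu_s\quad\text{for all }s,\qquad\sum_{g,s:\,g_i\ne s_i}M_{g,s}\le t\quad\text{for }i=1,2.
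\]
For $M\in\mathcal M$, define the row sums $M_g=\sum_sM_{g,s}$ and
\[
r_i=\sum_{g:\,g_i=1}M_g,\qquad d_i=\sum_{s\in\{00,11\}}\ \sum_{g:\,g_i\ne s_i}M_{g,s},\qquad
V(M)=B(M_{10},M_{01},M_{11})\frac{\prod_gM_g!}{\prod_{g,s}M_{g,s}!}.
\]
Finally, let $\varphi=1$, $\frac12$, or $0$ according as $d_1>d_2$, $d_1=d_2$, or $d_1<d_2$.

\begin{theorem}\label{th:exact}
For every binary linear code of minimum distance at least $2t+1$, and all $u,e,e_1$ with $u+e\le n$ and $0\le e_1\le e$,
\begin{align*}
P^{\mathrm{cw}}(r|u,e,e_1)&=p(r|u+e_1)+p(r|u+e_2)-\frac1\Theta\sum_{M\in\mathcal M}V(M)\big(\varphi\,\ind\{r_1=r\}+(1-\varphi)\ind\{r_2=r\}\big),\\
P^{\mathrm{fail}}(u,e,e_1)&=1-p(u+e_1)-p(u+e_2)+\frac1\Theta\sum_{M\in\mathcal M}V(M).
\end{align*}
The sums have at most $\binom{2t+12}{12}$ terms, whatever $n$, $u$, and $e$ are.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\textbf{Remark 1}: The proof also covers the anchor bits of~\cite[Sec.~V]{source}. There, correct and erroneous unerased bits are independently marked with probabilities $P_{\rm ca}$ and $P_{\rm wa}$, and candidates that flip a marked bit are dropped. One multiplies $V(M)$ by the probability $(1-P_{\rm ca})^{\nu_{00}-M_{00,00}}(1-P_{\rm wa})^{u-M_{11,11}}$ that both candidates survive, and counts only surviving candidates in the single-trial terms.

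\section{Closed Forms for BCH Codes}
For $t\le3$, each $f\in\mathcal F$ is $ax+Q_v(x)$ with $Q_v(x)=bx^3+cx^5$. Here $v=(b,c)$ ranges over $\V=\{0\}$, $\F_q\times\{0\}$, or $\F_q^2$ for $t=1$, $2$, or $3$. Let $R_v$ be the radical of the alternating form $\Tr(Q_v(x+y)+Q_v(x)+Q_v(y))$, let $\rho_v=|R_v|$, and let $\V'=\{v\in\V:1\in R_v\}$.

For $\bm\rho=(\rho_1,\rho_2,\rho_3)$, let $N(\bm\rho)$ count the triples $(v_1,v_2,v_3)\in\V^3$ with sum zero and $\rho_{v_l}=\rho_l$. Let $N'(\bm\rho)$ be the same count in the subgroup $\V'$. For $\bm j\in\{0,1,2\}^3$ and $J=\{l:j_l=2\}$, put
\[
\mu_{\bm j}(\bm\rho)=q^{|J|}\cdot\begin{cases}
N(\bm\rho),&\text{some }j_l=0,\\
qN(\bm\rho),&\bm j=(1,1,1),\\
\rho_lN(\bm\rho),&\text{no zero entry and }J=\{l\},\\
N(\bm\rho)+nN'(\bm\rho),&\text{no zero entry and }|J|\ge2.
\end{cases}
\]
Let $\ell_{\sigma,j}$ be the coefficient of $x^j$ in $\ell_\sigma(x)$, where $\ell_0(x)=1-x^2$ and $\ell_{\pm1}(x)=(x^2\pm x)/2$. Define the formal power series
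\[
\Phi(w_1,w_2,w_3)=\frac1{1+X+Y+Z}\prod_{a,b=\pm1}(1+aX+bY+abZ)^{(q+aw_1+bw_2+abw_3)/4}.
\]

\begin{table}[ht]
\caption{Parameters in Theorem~\ref{th:closed}.}\label{tab}
\centering
\begin{tabular}{lccccc}
\toprule
Code&$(\rho^-,\rho^+)$&Group&$L$&$\gamma$&$T$\\\midrule
$t=2$, $m$ odd&$(2,8)$&$\V$&$q$&$0$&$0$\\
&&$\V'$&$2$&$0$&$0$\\\midrule
$t=2$, $m$ even&$(1,4)$&$\V$&$q$&$(q-1)/3$&$\gamma\,(q-8-2(-2)^{m/2})/9$\\
&&$\V'$&$2$&$1$&$0$\\\midrule
$t=3$, $m$ odd&$(2,8)$&$\V$&$q^2$&$(q-1)(q-2)/6$&$\gamma\,(q+4)(q+10)/36$\\
&&$\V'$&$2q$&$7(q-2)/6$&$T'$ in \eqref{eq:Tprime}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{th:closed}
Let $t\le3$ and $m\ge4$. With $h_l=\sqrt{q\rho_l}$, the biweight enumerator of the BCH code is
\begin{equation}\label{eq:B}
\mathcal B=q^{2-2t}\sum_{\bm\rho}\ \sum_{\bm\sigma\in\{0,\pm1\}^3}\Phi(\sigma_1h_1,\sigma_2h_2,\sigma_3h_3)\sum_{\bm j\in\{0,1,2\}^3}\mu_{\bm j}(\bm\rho)\prod_{l=1}^3\frac{\ell_{\sigma_l,j_l}}{h_l^{j_l}}.
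\end{equation}
For $t=1$, only $\bm\rho=(q,q,q)$ occurs, with $N=N'=1$. For $t=2$, and for $t=3$ with odd $m$, the symmetric function $N$ vanishes except at permutations of the following arguments:
\begin{equation}\label{eq:N}
\begin{gathered}
N(q,q,q)=1,\qquad N(q,\rho^+,\rho^+)=\gamma,\qquad N(q,\rho^-,\rho^-)=L-1-\gamma,\\
N(\rho^+,\rho^+,\rho^+)=T,\qquad N(\rho^+,\rho^+,\rho^-)=\gamma(\gamma-1)-T,\qquad N(\rho^+,\rho^-,\rho^-)=\gamma(L-2\gamma)+T,\\
N(\rho^-,\rho^-,\rho^-)=(L-1)(L-2)-3\gamma(L-1-\gamma)-T.
\end{gathered}
\end{equation}
The parameters are those of $\V$ in Table~\ref{tab}. The same formulas give $N'$ from the parameters of $\V'$, where, with $\delta=\ind\{3\mid m\}$,
\begin{equation}\label{eq:Tprime}
T'=\frac{19q^2-126q+256+30q\delta}{24}-\frac13s_m\Big(\frac{1+\sqrt{-15}}2\Big)-s_m\Big(\frac{1+\sqrt{-7}}2\Big)-s_m(1+\sqrt{-1}).
\end{equation}
\end{theorem}
\begin{proof}See Appendices~\ref{app:closed} and~\ref{app:three}.\end{proof}

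The case $t=3$, $m=5$ offers an independent check. There, $\V$ and $\V'$ are the spaces of all alternating forms on $\F_2^5$ and $\F_2^4$. Forms of rank two correspond to projective lines, and two distinct ones sum to a third exactly when the lines meet. This gives $T=155\cdot42$ and $T'=35\cdot18=630$, in agreement with Table~\ref{tab} and~\eqref{eq:Tprime}.

\textbf{Remark 2}: For $t=3$ and even $m$, \eqref{eq:B} holds, but we have no closed form for $N$ and $N'$. They follow from $q^2$ binary $m\times m$ rank computations and Walsh--Hadamard transforms of the at most four level sets of $\rho_v$. This takes $O(n^2\log^3n)$ arithmetic operations.

\textbf{Remark 3}: Extending the code appends the coordinate pair $(i+k,j+k)\bmod2$ to each pair counted by $B(i,j,k)$. Hence the closed forms carry over to the corresponding extended BCH codes, such as the $[256,239,6]$ code used in~\cite{gpc}.

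\section{Accuracy of the Independence Approximation}
\subsection{An Error Bound for Every Fixed $t$}
Let $w_i=u+e_i$. For $e\ge1$ and $w_1,w_2>t$, the approximation in~\cite[Theorem~2]{source} is
\begin{equation}\label{eq:approx}
\tilde P^{\rm fail}=(1-p(w_1))(1-p(w_2)),\qquad
\tilde P^{\rm cw}(r)=p(r|w_1)\big(1-\tfrac12p(w_2)\big)+p(r|w_2)\big(1-\tfrac12p(w_1)\big).
\end{equation}

\begin{theorem}\label{th:limit}
Fix $t\ge1$ and put $p_*=1/t!$. Consider the BCH code with $e\ge1$ and $w_1,w_2>t$. Let $\Pi$ be the law that puts mass $(1-p_*)^2$ on failure and mass $p_*-p_*^2/2$ on each of the codeword weights $w_1+t$ and $w_2+t$ (added if they coincide). Then the exact law in Theorem~\ref{th:exact} and the law~\eqref{eq:approx} are both within total variation distance $O((u+e)/n)$ of $\Pi$, and hence of each other.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

In particular, for $u>t$ and $e\ge1$, the miscorrection probability is $1-(1-1/t!)^2+O((u+e)/n)$. The main term is given as an approximation in~\cite[Sec.~IV-B]{gpc}.

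\subsection{The Order $1/n$ Is Attained}
Take $t=2$, $u=3$, $e=1$, and by symmetry $e_1=0$. For a pair of positions $F=\{x,y\}$, let $a_F$ be the number of weight-$5$ codewords containing $F$. Any two of them meet only in $F$. The first trial returns a codeword exactly when $\bm y^{(1)}$ is such a codeword with some pair $F$ removed. The second then does so exactly when the erased position lies in $F$ or in another of the $a_F$ codewords. Therefore,
\[
P(\text{both return a codeword})=\frac{\sum_Fa_F(3a_F-1)}{(n-3)\binom n3},\qquad p(3)=p(4)=\frac{\sum_Fa_F}{\binom n3},
\]
where $p(4)=p(3)$ follows from the standard relation $6A_6=(n-5)A_5$~\cite[Ch.~8]{ms}.

The $3$-subsets of $\F_q$ with the syndrome of $F$ are $\{0,x,y\}$ and the complements of $F$ in these codewords. Translation by $x+y$ turns them into the $3$-subsets with sum $0$ and product $\Delta=xy(x+y)$. So $6(a_F+1)$ is the number of solutions of $ab(a+b)=\Delta$. For odd $m$, the substitution $a=bz$ shows that there are $q-2$, and we get
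\[
P^{\rm fail}-\tilde P^{\rm fail}=-\frac{(n-7)(n+3)}{4(n-2)^2(n-3)}\sim-\frac1{4n}.
\]

For the $[255,239,5]$ code, there are $222$ solutions if $\Delta$ is a cube, because the projective curve with $\Delta=1$ has $9$ points over $\F_4$ and hence $225$ over $\F_{256}$. The noncubes share the remaining pairs $(a,b)$ equally, with $270$ each. Thus $a_F=36$ for $9435$ pairs and $a_F=44$ for $22950$ pairs. The exact miscorrection probability is $0.74319$ to five decimals, whereas~\eqref{eq:approx} gives $0.74407$, listed as $0.744$ in~\cite[Table~II]{source}.

\section{Conclusion}
The biweight enumerator determines the DTP of EaED with no independence assumption. For BCH codes, this yields closed forms for $t\le2$ and for $t=3$ with odd $m$. For every fixed $t$, the earlier approximation has error $O((u+e)/n)$. Closed forms for $t=3$ with even $m$ and for $t\ge4$ are left open.

\appendices
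\section{Exact EaED Calculation}\label{app:exact}
Given $(u,e,e_1)$, the pair $(\bm y^{(1)},\bm y^{(2)})$ is uniform among the $\Theta$ pairs in which each $s\in\F_2^2$ occurs at $\nu_s$ positions. In particular, $\bm y^{(i)}$ is uniform of weight $u+e_i$.

For codewords $\bm c^{(1)},\bm c^{(2)}$, let $M_{g,s}$ count the positions at which the codeword pair is $g$ and the test pair is $s$. The trials return $\bm c^{(1)}$ and $\bm c^{(2)}$ if and only if $M\in\mathcal M$. There are $B(M_{10},M_{01},M_{11})$ codeword pairs with the row sums of $M$, and each admits $\prod_gM_g!/\prod_{g,s}M_{g,s}!$ test pairs. Since the decoding spheres are disjoint, no test pair is counted twice. Thus $V(M)/\Theta$ is the probability that both trials return codewords and that the table is $M$.

In this event, $\bm c^{(i)}$ has weight $r_i$. The unerased positions are those with $s\in\{00,11\}$, so the distance of $\bm c^{(i)}$ from $\bm y$ on them is $d_i$. Hence the first candidate is discarded with probability $\varphi$. In every outcome, including $\bm c^{(1)}=\bm c^{(2)}$,
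\begin{multline*}
\ind\{\text{output is a codeword of weight }r\}=\sum_{i=1}^2\ind\{\text{trial }i\text{ returns a codeword of weight }r\}\\
-\ind\{\text{both return codewords, and the discarded one has weight }r\}.
\end{multline*}
Taking expectations gives the first formula, and summing it over $r$ gives the second. Finally, $M$ is determined by its $12$ off-diagonal entries, whose sum is at most $2t$. This proves Theorem~\ref{th:exact}.

\section{Biweight Enumerator Calculation}\label{app:closed}
\textbf{Step 1: Duality.} The indicator of $\bm c\in\mathcal C$ is $q^{-t}\sum_{f\in\mathcal F}\prod_{x\ne0}\psi(f(x))^{c_x}$. This gives the MacWilliams identity~\cite{mms}
\begin{align}
\mathcal B&=q^{-2t}\sum_{f_1,f_2}\ \prod_{x\ne0}\big(1+X\psi(f_1(x))+Y\psi(f_2(x))+Z\psi(f_1(x)+f_2(x))\big)\notag\\
&=q^{-2t}\sum_{f_1,f_2}\Phi\big(W(f_1),W(f_2),W(f_1+f_2)\big).\label{eq:mw}
\end{align}
Indeed, the exponents in $\Phi$ count the $x\in\F_q$ with $(\psi(f_1(x)),\psi(f_2(x)))=(a,b)$, and the prefactor removes $x=0$.

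\textbf{Step 2: Averaging over the linear terms.} Write $\hat g(a)=\sum_xg(x)\psi(ax)$ and $g_v=\psi\circ Q_v$, so that $W(ax+Q_v)=\hat g_v(a)$. Expanding the square gives
\[
\hat g_v(a)^2=q\sum_{x\in R_v}g_v(x)\psi(ax).
\]
Since $g_v$ is a character on $R_v$, it follows that $\hat g_v(a)\in\{0,\pm\sqrt{q\rho_v}\}$.

Fix $v_1+v_2+v_3=0$. Let $a_1,a_2$ be independent and uniform, $a_3=a_1+a_2$, and $W_l=\hat g_{v_l}(a_l)$. The $W_l$ are pairwise independent, with $\E W_l=1$ and $\E W_l^2=q$. So $\E\prod_lW_l^{j_l}=q^{|J|}$ if some $j_l=0$. For any three functions $G_l$, orthogonality gives $\E\prod_l\hat G_l(a_l)=\sum_x\prod_lG_l(x)$. As $g_{v_1}g_{v_2}g_{v_3}=1$, we obtain
\[
\E\prod_lW_l^{j_l}=q^{|J|}\Big|\bigcap_{l\in J}R_{v_l}\Big|\qquad\text{for }\bm j\in\{1,2\}^3,
\]
where the empty intersection is $\F_q$. For $|J|\ge2$, the intersection is the common radical of all three forms.

For $z\ne0$, the additive bijection $(b,c)\mapsto(bz^3,cz^5)$ replaces $R_v$ by $z^{-1}R_v$. Hence each $z\ne0$ lies in the common radical for exactly $N'(\bm\rho)$ of the triples counted by $N(\bm\rho)$. In all cases, the sum of $\E\prod_lW_l^{j_l}$ over those triples is therefore $\mu_{\bm j}(\bm\rho)$. Inserting $\ind\{W_l=\sigma h_l\}=\ell_\sigma(W_l/h_l)$ into~\eqref{eq:mw} proves~\eqref{eq:B}.

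\textbf{Step 3: Radicals.} The alternating form equals $\Tr\big(y\,[bx^2+(bx)^{1/2}+cx^4+(cx)^{1/4}]\big)$. For $v\ne0$, the bracket has at most $16$ zeros, and at most $4$ if $c=0$. Alternating forms have even rank, so $\rho_v\in\{\rho^-,\rho^+\}$ in the cases of Table~\ref{tab}. Multiplying the bracket by $x$ and taking the fourth power gives $E_v(x)^2+E_v(x)$, where $E_v(x)=b^2x^6+c^2x^{10}+cx^5$. Thus
\begin{equation}\label{eq:rad}
R_v=\{x:E_v(x)\in\F_2\}.
\end{equation}

In either group, let $L$ be its order, $\gamma$ the number of elements with $\rho_v=\rho^+$, and $T$ the number of ordered zero-sum triples of such elements. Triples with a zero entry give the first line of~\eqref{eq:N}. There are $(L-1)(L-2)$ zero-sum triples of nonzero elements. Requiring $\rho_v=\rho^+$ at one, two, or three prescribed entries leaves $\gamma(L-2)$, $\gamma(\gamma-1)$, or $T$ of them. Inclusion--exclusion gives the rest of~\eqref{eq:N}. It remains to verify Table~\ref{tab}.

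\textbf{Step 4: The rows with $t=2$.} By~\eqref{eq:rad}, $R_v=\{x:bx^3\in\F_2\}$, and $\V'$ is given by $b\in\F_2$. For odd $m$, $\rho_v=2$ for all $b\ne0$. For even $m$, $\rho_v=4$ exactly when $b$ is a nonzero cube. The Fermat cubic has $9$ points over $\F_4$, hence $q+1-2(-2)^{m/2}$ points over $\F_q$, of which $9$ have a zero coordinate. So $27T=(q-1)(q-8-2(-2)^{m/2})$ in $\V$, as claimed.

\section{Triple-error-correcting Codes}\label{app:three}
Let $t=3$ and let $m$ be odd. Then $\psi(1)=-1$, cubing permutes $\F_q$, and $3\mid q+1$. We use $\psi(x^2)=\psi(x)$ throughout.

\subsection{The Group $\V$}
We have $q\rho_v=\sum_{x,y}\psi(v\cdot\pi(x,y))$, where
\[
\pi(x,y)=(x^2y+xy^2,\ x^4y+xy^4)=xy(x+y)\,(1,\ x^2+xy+y^2).
\]
This vector vanishes for $3q-2$ pairs. Otherwise, it determines the cubic $z^3+(x^2+xy+y^2)z+xy(x+y)$ with roots $x,y,x+y$. So $\pi$ takes $(q-1)(q-2)/6$ nonzero values, six times each. Consequently, $q(\rho_v-2)$ is the Fourier transform on $\F_q^2$ of the function equal to $q-2$ at zero, to $6$ at those values, and to $0$ elsewhere.

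Summing over $v$ gives $q(q-2+6\gamma)=q^2(q-2)$, so $\gamma=(q-1)(q-2)/6$. Summing the product of three transforms over the zero-sum triples gives
\[
q^3\big[(q-2)^3+108(q-2)\gamma+216T\big]=q^4\big[(q-2)^3+216\gamma\big],
\]
so $T=\gamma(q+4)(q+10)/36$.

\subsection{The Group $\V'$}
Count the pairs $(v,z)$ with $\rho_v=8$ and $0\ne z\in R_v$. By the scaling in Appendix~\ref{app:closed}, $\V'$ has $7\gamma/(q-1)=7(q-2)/6$ elements with $\rho_v=8$. By~\eqref{eq:rad}, $\V'$ is given by $b^2=c^2+c+\varepsilon$ and is isomorphic to the group of pairs $(c,\varepsilon)\in\F_q\times\F_2$. On it,
\[
E_v(x)=c^2x^6(x+1)^4+cx^5(x+1)+\varepsilon x^6.
\]
From now on, sums over field elements run over $\F_q^*$ unless stated otherwise. On $\F_q^*$, define
\[
\alpha(c)=\psi(c^{-1/3}),\qquad\beta(c)=\psi(1/c),\qquad\eta(c)=|\{z\in\F_q:z^3+z^2=c\}|-1.
\]
Each of these functions sums to $-1$.

We recall the usual description of the roots of this cubic, which the shift $z\mapsto z+1$ turns into $z^3+z=c$. Let $H\subset\F_{q^2}^*$ be the subgroup of order $q+1$, $H_0$ its subgroup of cubes, and $H_1$ another coset of $H_0$ in $H$. Put $\tau(\zeta)=\zeta+1/\zeta$. Every $c\in\F_q^*$ equals $\tau(\zeta)$ for a unique pair $\zeta^{\pm1}$, which lies in $\F_q^*$ if $\beta(c)=1$ and in $H$ otherwise. Since $\tau(\zeta)^3+\tau(\zeta)=\tau(\zeta^3)$, the cubic has one root if $\beta(c)=1$, three if $c\in\tau(H_0)$, and none if $c\in\tau(H_1)$. Checking these three cases shows that the numbers of preimages of $c$ under $\tau$ in $H_1$ and in $H_0$ are, respectively,
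\[
\lambda=(1-\beta-\eta)/3\qquad\text{and}\qquad\kappa=(1-\beta+2\eta)/3.
\]
Here $\lambda$ is the indicator that the cubic has no root, and $\sum\lambda=(q+1)/3$.

Let $\Gamma_0=\{c\neq0:\alpha(c)=1\}$ and $\Gamma_1=\{c\neq0:\lambda(c)=0\}$. If $c\in\Gamma_0$, then $c=(x^2+x)^{-3}$ for some $x\notin\F_2$, and $E_v(x)=1$ for $\varepsilon=0$. If $c\in\Gamma_1$, then $c=(x+1)/x^3$ for some $x\notin\F_2$, and $E_v(x)=1$ for $\varepsilon=1$. In both cases $\rho_v>2$, so $\rho_v=8$. These are all such elements, because
\[
|\Gamma_0|+|\Gamma_1|=(q-2)/2+2(q-2)/3=7(q-2)/6.
\]
Therefore $T'=T_0+3T_1$, where $T_0$ and $T_1$ count the zero-sum triples in $\Gamma_0^3$ and $\Gamma_0\times\Gamma_1^2$.

\textbf{Step 1: Computing $T_0$.} Sum $\prod_l(1+\alpha(c_l))/2$ over the $(q-1)(q-2)$ zero-sum triples of nonzero elements. After expanding, each of the six products of one or two factors $\alpha$ sums to $-(q-2)$. For the product of all three, put $c_l=x_l^3$. The Fermat cubic has $q-2$ projective points with nonzero coordinates, and each contributes $q\ind\{\sum_l1/x_l=0\}-1$. By Newton's identities, $\sum x_l^3=\sum1/x_l=0$ says that, after a unique scaling, the $x_l$ are the roots of $z^3+z^2+1$. There are $6\delta$ such points. Hence
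\begin{equation}\label{eq:T0}
8T_0=(q-2)(q-8)+6q\delta.
\end{equation}

\textbf{Step 2: From additive to multiplicative convolution.} As $|H|$ is odd, $(a,b)\mapsto(ab,a/b)$ is a bijection from $H_1\times H_0$ to $H_1\times H_1$. Moreover, $\tau(ab)+\tau(a/b)=\tau(a)\tau(b)$. So for $c\ne0$,
\[
\sum_{x+y=c}\lambda(x)\lambda(y)=\sum_{xy=c}\lambda(x)\kappa(y).
\]
The number of pairs in $\Gamma_1^2$ with sum $c$ is thus $(q-8)/3+2\lambda(c)+\sum_{xy=c}\lambda(x)\kappa(y)$. Its total over $c\ne0$ is $|\Gamma_1|(|\Gamma_1|-1)$. Writing $[f,g]=\sum_{x,y}f(x)g(y)\alpha(xy)$, we get
\begin{equation}\label{eq:T1a}
2T_1=\tfrac29(q-2)(2q-7)-\tfrac13(q-8)+2\sum_c\alpha(c)\lambda(c)+[\lambda,\kappa].
\end{equation}

\textbf{Step 3: Evaluating the brackets.} Define
\[
K(a)=\sum_z\psi(z+a/z),\qquad C=\sum_{y\in\F_q}\psi(y^3+y),\qquad\Omega=\sum_z\psi(z+1/z)K(z).
\]
For a multiplicative character $\chi$, let $G(\chi)=\sum_x\chi(x)\psi(x)$, so that $G(\chi^2)=G(\chi)$. The Jacobi sum formula~\cite[Ch.~5]{ln} gives $\sum_c\eta(c)\chi(c)=G(\chi)^2/G(\chi^3)$. This also holds for trivial $\chi$, where both sides are $-1$. Inversion gives $\alpha(x)=(q-1)^{-1}\sum_\chi G(\chi^3)\chi(x)$. Therefore,
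\begin{equation}\label{eq:key}
\sum_c\eta(c)\alpha(cd)=\frac1{q-1}\sum_\chi G(\chi)^2\chi(d)=K(1/d).
\end{equation}
Since $\sum\alpha\beta=C-1$, this yields $\sum\alpha\lambda=-(C+K(1))/3$. Clearly $[1,1]=1-q$ and $[1,\beta]=[1,\eta]=1$. By~\eqref{eq:key} and orthogonality,
\begin{equation}\label{eq:psiK}
[\beta,\eta]=\sum_a\psi(a)K(a)=1-q.
\end{equation}
In $[\beta,\beta]=\sum_{x,x'}\psi(x+x'+(xx')^{1/3})$, substitute $x=ys^2$ and $x'=y^2/s^2$. As $s^3+s+1$ has $3\delta$ roots in $\F_q$,
\[
[\beta,\beta]=\sum_{s,y}\psi\big(y(s^2+1/s+1)\big)=3q\delta-q+1.
\]
Next, \eqref{eq:key} and $\sum_aK(a)=1$ give $[\eta,\eta]+1=\sum_{x\notin\F_2}K(1/(x^3+x^2))$. With $x=1/(1+s)$, the argument of $K$ is $(1+s)^2(1+1/s)$. So this sum equals
\[
\sum_{s\notin\F_2}\sum_z\psi\Big((1+s)^2z^2+\frac{1+1/s}{z^2}\Big)=\sum_z\psi(z+1/z)\big(K(1/z)-\psi(z+1/z)\big)=\Omega-q+1.
\]
Thus $[\eta,\eta]=\Omega-q$, and by bilinearity and symmetry,
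\[
9[\lambda,\kappa]=[1,1]-2[1,\beta]+[1,\eta]+[\beta,\beta]-[\beta,\eta]-2[\eta,\eta]=3q\delta+q-2\Omega.
\]
Inserting these values into~\eqref{eq:T1a} gives
\begin{equation}\label{eq:T1}
18T_1=4q^2-24q+52+3q\delta-6(C+K(1))-2\Omega.
\end{equation}

\textbf{Step 4: The three remaining sums.} The sums $C$ and $K(1)$ belong to the elliptic curves $y^2+y=x^3+x$ and $y^2+y=x+1/x$ over $\F_2$, and equal $2$ and $1$ for $m=1$. For odd $m$, the zeta functions of these curves therefore give $C=s_m(1+\sqrt{-1})$ and $K(1)=s_m((1+\sqrt{-7})/2)$.

For $\Omega$, we use two published identities. Let $\Xi$ be the number of $\bm x\in(\F_q^*)^4$ with $\sum x_l=\sum1/x_l=1$. Sali\'e's identity (see~\cite[Sec.~VI]{kim}) and Moisio's evaluation~\cite{moisio} state, respectively, that
\begin{align}
\sum_aK(a)^5&=q^2\,\Xi-(q-1)^4+2,\label{eq:salie}\\
\sum_aK(a)^5&=q^2s_m\Big(\frac{1+\sqrt{-15}}2\Big)+4(-1)^mq^3+5q^2+4q+1.\label{eq:moisio}
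\end{align}
The system $x_1+x_2=a$, $1/x_1+1/x_2=b$ has $1+\beta(ab)$ solutions if $ab\ne0$. In particular, it has none for $a=b=1$. It also has none if exactly one of $a,b$ is zero. Splitting the four variables into two pairs thus gives
\[
\Xi=\sum_{a,b\notin\F_2}\big(1+\beta(ab)\big)\big(1+\beta((a+1)(b+1))\big).
\]
The two terms with a single factor $\beta$ each sum to $-(q-2)$. In the product term, put $a=1/(1+r)$ and $b=1/(1+s)$, and sum over $s\notin\F_2$. By~\eqref{eq:psiK}, the result is
\[
\sum_{r\notin\F_2}\big(\psi(\tau(r))K(\tau(r))-1\big)=\sum_c(1+\beta(c))\psi(c)K(c)-(q-2)=\Omega-2q+3.
\]
So $\Xi=q^2-8q+11+\Omega$, and the right side of~\eqref{eq:salie} becomes $q^2\Omega-4q^3+5q^2+4q+1$. Comparison with~\eqref{eq:moisio} shows that $\Omega=s_m((1+\sqrt{-15})/2)$. Now~\eqref{eq:T0}, \eqref{eq:T1}, and $T'=T_0+3T_1$ give~\eqref{eq:Tprime}. This completes the proof of Theorem~\ref{th:closed}.

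\section{Error Bound for the Approximation}\label{app:limit}
By enlarging the implied constant, we may assume that $n$ is large and $u+e\le n/2$. Put $\epsilon=(u+e)/n\ge1/q$. Call a position \emph{marked} if it holds an error or an erasure, and label the marked positions in random order within each of the three classes of sizes $u$, $e_1$, and $e_2$.

\textbf{Step 1: The flipped positions.} Consider a uniform word of weight $w$, where $t\le w\le n/2$. Given $w-t$ of its positions, the $\binom{n-w+t}t$ choices of the others have distinct syndromes. The word therefore has the syndrome of some word of weight less than $t$ with probability $O(n^{t-1}/n^t)=O(1/n)$.

Apply this to $\bm y^{(i)}$ and to the $u+e$ words obtained from it by flipping one marked position. Outside an event of probability $O(\epsilon)$, a trial that returns a codeword flips exactly $t$ positions, all unmarked. Its codeword then has weight $w_i+t$ and distance $d_i=t$, so two candidates are always tied. Both claims of Theorem~\ref{th:limit} thus follow once we show that
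\begin{equation}\label{eq:goal}
p(w_i)=p_*+O(\epsilon),\qquad P(\text{both trials return a codeword})=p_*^2+O(\epsilon).
\end{equation}

\textbf{Step 2: Independent positions.} Let $k_0,k_1,k_2$ be $u,e_1,e_2$, each truncated at $t+2$, so that $k_0+k_i\ge t+1$ for $i=1,2$. Condition on all but $k_i$ positions of class $i$, and replace the remaining positions by independent uniform elements of $\F_q$. This changes probabilities by $O(\epsilon)$, which bounds the chance of a repeated or zero position.

The syndromes $S_0,S_1,S_2\in\F_q^t$ of the three classes are now independent. Each $S_i$ is a constant $\bm s_i$ plus $k_i$ random columns $\bm h(x)$, and $\bm s_i=0$ unless $k_i=t+2$. Trial $i$ returns a codeword if and only if $S_0+S_i$ lies in the set $\mathcal D$ of syndromes of words of weight at most $t$.

\textbf{Step 3: Fourier estimates.} Index the characters of $\F_q^t$ by $f\in\mathcal F$, so that $\chi_f(\bm h(x))=\psi(f(x))$. Write $\ind_{\mathcal D}=\sum_fD_f\chi_f$ and $\omega_f=W(f)/q$. Then $D_0=|\mathcal D|/q^t=p_*+O(1/q)$, and
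\begin{equation}\label{eq:fourier}
\sum_fD_f^2\le1,\qquad\max_{f\ne0}|\omega_f|\le\frac{2t-2}{\sqrt q},\qquad\sum_f\omega_f^{2t}\le(2t-1)!!.
\end{equation}
The first bound is Parseval's, and the second is the Weil--Carlitz--Uchiyama bound~\cite[Theorem~5.38]{ln}. The third sum is $q^t$ times the probability that $2t$ random columns add to zero. By the BCH bound, this forces their positions to coincide in pairs.

We also need that, for every odd function $\phi$,
\begin{equation}\label{eq:odd}
\sum_{f\ne0}\phi(W(f))=\sum_{f\ne0}\omega_f\,\phi(W(f)).
\end{equation}
To see this, use $\Tr(z^2)=\Tr z$ to write $\Tr(f(x+a)+f(a))=\Tr f_a(x)$ with $f_a\in\mathcal F$. The map $f\mapsto f_a$ is additive and preserves the leading term, so it permutes $\mathcal F\setminus\{0\}$. Since $W(f_a)=\psi(f(a))W(f)$, averaging over $a\in\F_q$ proves~\eqref{eq:odd}.

Finally, summing $\chi_f$ over the words of weight at most $t$ shows that $q^tD_f$ is the coefficient of $z^t$ in
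\[
(1+z)^{(q+W(f))/2-1}(1-z)^{(q-W(f))/2-1}.
\]
Hence $D_f$ is a polynomial in $W(f)$ that is even or odd according to the parity of $t$.

\textbf{Step 4: One trial.} For $i=1,2$, let
\[
g_i(\bm s)=P(\bm s+S_i\in\mathcal D)-D_0=\sum_{f\ne0}D_f\,\omega_f^{k_i}\chi_f(\bm s+\bm s_i).
\]
Then $|g_i|\le1$ and $\|g_i\|=O(q^{-k_i/2})$, where $\|\cdot\|$ is the $L^2$ norm for the uniform law. We have $\E g_i(S_0)=\sum_{f\ne0}D_f\omega_f^{k_0+k_i}\chi_f(\bm s_0+\bm s_i)$. If $k_0+k_i\ge t+2$, this is $O(1/q)$ by~\eqref{eq:fourier} and the Cauchy--Schwarz inequality. If $k_0+k_i=t+1$, the shifts vanish and the summand is odd in $W(f)$. Then~\eqref{eq:odd} raises the exponent to $t+2$, and the same bound holds. This proves the first part of~\eqref{eq:goal}.

\textbf{Step 5: Both trials.} The joint probability is $\E[(D_0+g_1(S_0))(D_0+g_2(S_0))]$. By Step~4, it remains to show that $\E[g_1(S_0)g_2(S_0)]=O(1/q)$.

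\textbf{Case 1:} Suppose that $k_0\le t$ or $k_1+k_2\ge2$. With $k=\min(k_0,t)$, we have $2k+k_1+k_2\ge2t+2$. With probability $1-O(1/q)$, the first $k$ random positions of class $0$ are distinct and nonzero. Jointly with this event, each value of $S_0$ has probability at most $k!/q^k$, since distinct $k$-sets have distinct syndromes. Thus
\[
|\E[g_1(S_0)g_2(S_0)]|\le O(1/q)+k!\,q^{t-k}\|g_1\|\,\|g_2\|=O(1/q).
\]

\textbf{Case 2:} Otherwise, $k_0>t$ and $k_1+k_2=1$. Say $k_1=0$ and $k_2=1$, so that $\bm s_1=\bm s_2=0$. The density $\varrho$ of $S_0$ with respect to the uniform law satisfies $\|\varrho-1\|^2=\sum_{f\ne0}\omega_f^{2k_0}=O(1/q)$ by~\eqref{eq:fourier}. Replacing $S_0$ by a uniform syndrome therefore changes the expectation by at most $\|\varrho-1\|\,\|g_2\|=O(1/q)$. By Parseval's identity and~\eqref{eq:odd}, the uniform expectation is
\[
\sum_{f\ne0}D_f^2\omega_f=\sum_{f\ne0}D_f^2\omega_f^2=O(1/q).
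\]

All bounds are uniform in the conditioned positions. This proves~\eqref{eq:goal} and Theorem~\ref{th:limit}.

\end{document}
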